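# A Short Proof of the Facet Results for Combined-Cycle Ramping Inequalities, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan, Pan, and Guan strengthened the edge-based model of a combined-cycle unit with six families of ramping inequalities. Their facet proofs list 14 and 11 groups of affinely independent points for two families and leave the other four to analogy. We treat all six in one short argument, which needs no dimension count and tests only schedules with at most one change of configuration. Under the published ramp hypotheses, an inequality defines a facet of the projection onto two consecutive periods if and only if every arc variable that can equal one does so at some point where the inequality is tight. We turn this into explicit conditions on the data, exact for the first two periods and sufficient for later ones. Small examples show that the published facet statements fail without such a condition. We also give brief proofs for the tighter min-up/-down time and ramping constraints.

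*Key words:* OR in Energy, Combined-Cycle Units, Unit Commitment, Ramping Inequalities, Facets.

## 1 Introduction

A combined-cycle unit moves among several configurations, each consisting of a set of online turbines. The edge-based model [3] gives every transition a binary variable, so that the restrictions on each turbine can be stated exactly. Fan, Pan, and Guan [4] strengthened this model. Their main result, Propositions 5–7 of [4], is that six families of ramping inequalities are valid and, under conditions on the ramp limits, facet-defining for a projection onto two periods. To our knowledge, the only earlier facet proof is theirs.

Related polytopes are well understood for units that are simply on or off. The min-up/-down time polytope is described in [10], and two-period ramping hulls are derived in [1, 8, 11], with a shorter proof of one such hull in [2]. Transition ramping in the configuration-based model is tightened in [5].

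Our method draws on standard ideas. We use the indirect facet test [7] and propagate coefficients along a connected graph. We also regard the feasible set as a union of polytopes marked by indicators, as in [6, 9]. The closest general result is that of Qu and Lee [9, Theorem 3]: a facet of one full-dimensional member of such a union, lifted to be tight on every other member, is a facet of the hull. This is the idea behind our Proposition 2. It does not cover the six families, whose members have dimension at most two in a space with two output variables per configuration. None of our proofs invokes a result of [4] or [9].

The contributions are the following.

1. We write the six families in a common form and prove validity and the facet property once (Proposition 3). The proof rests on a table of slacks and on the self-loops of the transition graph.
2. We show that the facet statements of [4] are false in some instances (Section 4). Under the hypotheses of [4], our condition is necessary as well as sufficient, so it covers every instance in which they are true. Validity, and hence the correctness of the model in [4], is unaffected.
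3. We give short proofs of Propositions 1–4 of [4], correcting the hypothesis of the last.

Section 2 sets up the model, Section 3 contains the proofs, Section 4 gives the counterexamples, and Section 5 concludes. Starred numbers, such as (36\*) or Proposition 5\*, refer to [4].

## 2 The Edge-Based Formulation and Its Two-Period Projection

The transition graph has configurations $\mathcal C$ and arcs $\mathcal A$. We write $kl$ for the arc from $k$ to $l$. As in [4], every configuration has a loop $kk$. The periods are $1,\dots,T$. The output bounds satisfy $0\le\underline P_k<\bar P_k\le\bar P^c$, and the ramp limits satisfy $0<RU^{a},RD^{a}\le \bar P^c$. Remark 2 allows $\underline P_k=\bar P_k$.

The binary variable $z^a_t$ selects arc $a$ in period $t$, and $w^k_t=\sum_j z_t^{jk}$ indicates configuration $k$. The output of configuration $k$ is $p_t^k$, and $p_t=\sum_kp_t^k$.

For a given turbine, let $\mathrm{su}_t,\mathrm{sd}_t,\mathrm{on}_t,\mathrm{off}_t$ be the sums of $z_t^a$ over the arcs on which it starts up, shuts down, stays on, and stays off. Its min-up and min-down times are $L$ and $L'$. We take $L,L'\le T$, since truncating them at $T$ does not change (3) below. The constraints, over all indices in range and all turbines, are

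$$\sum_{a}z_t^a=1,\tag{1}$$

$$w_t^k=\sum_l z_{t+1}^{kl},\tag{2}$$

$$\mathrm{su}_\tau\le \mathrm{on}_t\quad(\tau<t<\tau+L),\qquad \mathrm{sd}_\tau\le\mathrm{off}_t\quad(\tau<t<\tau+L'),\tag{3}$$

$$\underline P_kw_t^k\le p_t^k\le\bar P_kw_t^k,\tag{4}$$

$$\begin{aligned}p_{t+1}-p_t&\le RU^az^a_{t+1}+\bar P^c(1-z^a_{t+1}),\\ p_t-p_{t+1}&\le RD^az^a_{t+1}+\bar P^c(1-z^a_{t+1}).\end{aligned}\tag{5}$$

These are (5\*)–(12\*), with (7\*) and (8\*) simplified by (1). We omit the cost constraints, which do not restrict $(z,p)$. Let $\mathcal Q$ be the set of solutions with $z$ binary.

Fix $t<T$. Let $X_t$ be the projection of $\mathcal Q$ onto the variables $z_t^a,z_{t+1}^a,p_t^k,p_{t+1}^k$ ($a\in\mathcal A$, $k\in\mathcal C$). Then $\Pi_t=\operatorname{conv}(X_t)$ is the corresponding projection of $\operatorname{conv}(\mathcal Q)$. No earlier period constrains $\Pi_1$, so it is the polytope of the two-period problem.

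We call the elements of $X_t$ *points* and write them as $(j,k,l;x,y)$. This means that $jk$ is selected in period $t$, $kl$ is selected in period $t+1$, $p^k_t=x$, and $p^l_{t+1}=y$. Put

$$R^{kl}=\{(x,y)\in[\underline P_k,\bar P_k]\times[\underline P_l,\bar P_l]:\ -RD^{kl}\le y-x\le RU^{kl}\}.$$

The arc $kl$ is *usable* if $R^{kl}\neq\emptyset$. If $(x,y)\in R^{kl}$, we say that it *can start at* $x$ and *can end at* $y$. We need three facts.

- **(F1)** Every point has $(x,y)\in R^{kl}$. If $t\ge2$, then also $jk$ can end at $x$.
- **(F2)** If $(x,y)\in R^{kl}$, then $(k,k,l;x,y)$ is a point.
- **(F3)** If $(x,y)\in R^{kk}$, and either $t=1$ or $jk$ can end at $x$, then $(j,k,k;x,y)$ is a point.

Fact (F1) restates (4) and (5). For (F2) and (F3), fill the remaining periods with loops at constant output. The schedule then changes configuration at most once, so it satisfies (3).

Write a valid inequality as $s\ge0$, where $s$ is its *slack*, and call a point *tight* if $s=0$ there.

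**Facet test** [7]. *If $s$ is not zero at every point, then $s\ge0$ defines a facet if and only if every affine function that vanishes at all tight points agrees, at all points, with one fixed multiple of $s$.*

Indeed, the face is the convex hull of the tight points. The affine functions on a polytope that vanish on a face form a space whose dimension is the codimension of that face.

## 3 Proofs for the Strengthened Formulation

### 3.1 Tighter Constraints

As in [4], new constraints are *tighter* if they are valid and imply the old ones in the linear relaxation.

#### 3.1.1 Min-up/-down Time Constraints

The following are (17\*) and (32\*), which are modeled on [10].

**Proposition 1.** *The inequalities*

$$\sum_{\tau=t-L+1}^{t-1}\mathrm{su}_\tau\le\mathrm{on}_t\quad(L\le t\le T),\qquad\sum_{\tau=t-L'+1}^{t-1}\mathrm{sd}_\tau\le \mathrm{off}_t\quad(L'\le t\le T)\tag{6}$$

*are tighter than* (3).

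*Proof.* Suppose a schedule has a start-up in $[t-L+1,t-1]$. By (3), the first such start-up forces $\mathrm{on}=1$ and $\mathrm{su}=0$ in every later period through $t$. Both sides of the first inequality then equal 1, so it is valid.

Now consider the relaxation. Summing (2) over the configurations containing the turbine gives $\mathrm{on}_{t+1}+\mathrm{sd}_{t+1}=\mathrm{on}_t+\mathrm{su}_t$, so $\mathrm{on}_{t+1}\le\mathrm{on}_t+\mathrm{su}_t$. Let $\tau<t<\tau+L$ and $r=\max\{t,L\}$. Since $\tau\ge r-L+1$, inequality (6) at $r$ yields

$$\mathrm{su}_\tau+\sum_{\sigma=t}^{r-1}\mathrm{su}_\sigma\ \le\ \mathrm{on}_r\ \le\ \mathrm{on}_t+\sum_{\sigma=t}^{r-1}\mathrm{su}_\sigma .$$

Hence $\mathrm{su}_\tau\le\mathrm{on}_t$. For min-down times, exchange on with off and su with sd. □

#### 3.1.2 Ramping Rate Constraints

The next two inequalities are (34\*) and (35\*).

**Proposition 2.** *The inequalities*

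$$p_{t+1}-p_t\le\sum_aRU^az_{t+1}^a,\qquad p_t-p_{t+1}\le\sum_aRD^az^a_{t+1}\tag{7}$$

*are tighter than* (5). *Each defines a facet of the projection of $\operatorname{conv}(\mathcal Q)$ onto $(z_{t+1},p_t,p_{t+1})$ if and only if every usable arc has a tight pair $(x,y)$ and some arc has two.*

*In particular, the first defines a facet if $\underline P_l\le\underline P_k+RU^{kl}\le\bar P_l$ on all arcs, with the right inequality strict on at least one. The same holds for the second with $\underline P_k\le\underline P_l+RD^{kl}\le\bar P_k$.*

*Proof.* We treat the first inequality; the second follows by exchanging the roles of the two periods. By (F1) and (F2), the projected set consists of the triples $(kl;x,y)$ with $(x,y)\in R^{kl}$. There $s=RU^{kl}+x-y\ge0$. Also, (1) and $RU^b\le\bar P^c$ give $\sum_bRU^bz_{t+1}^b\le RU^az_{t+1}^a+\bar P^c(1-z_{t+1}^a)$, which implies (5).

Let $f=\beta_{kl}+\lambda x+\mu y$ vanish at all tight triples. Two tight pairs on one arc differ by a multiple of $(1,1)$, so $\mu=-\lambda$. Then $f-\lambda s$ depends only on the arc. It is zero because every usable arc has a tight pair.

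Conversely, if a usable arc $a$ has no tight pair, take $f=z_{t+1}^a$. If each usable arc $a$ has exactly one, with first coordinate $\xi_a$, take $f=p_t-\sum_a\xi_az^a_{t+1}$. In both cases $f$ is nonzero, vanishes at all tight triples, and is independent of $y$. Since $s$ varies with $y$ on each loop, $f$ is not a multiple of $s$.

For the last claim, use the pairs $(\underline P_k+\epsilon,\underline P_k+RU^{kl}+\epsilon)$. Take $\epsilon=0$ on every arc, and also a small $\epsilon>0$ on the strict arc. □

### 3.2 Strong Valid Inequalities

#### 3.2.1 A Common Form

For $N,M\subseteq\mathcal C$, consider

$$\sum_{l\in M}p^l_{t+1}-\sum_{k\in N}p^k_t\le\sum_{k\in N,\,l\in M}RU^{kl}z^{kl}_{t+1}-\sum_{k\in N,\,l\notin M}\underline P_kz^{kl}_{t+1}+\sum_{k\notin N,\,l\in M}\bar P_lz^{kl}_{t+1},\tag{8}$$

$$\sum_{k\in N}p^k_t-\sum_{l\in M}p^l_{t+1}\le\sum_{k\in N,\,l\in M}RD^{kl}z^{kl}_{t+1}+\sum_{k\in N,\,l\notin M}\bar P_kz^{kl}_{t+1}-\sum_{k\notin N,\,l\in M}\underline P_lz^{kl}_{t+1},\tag{9}$$

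where the sums on the right run over arcs $kl$. Substituting a point $(j,k,l;x,y)$ gives the slacks in Table 1. They do not depend on $j$.

**Table 1: Slacks at the point $(j,k,l;x,y)$**

| | $k\in N,\ l\in M$ | $k\in N,\ l\notin M$ | $k\notin N,\ l\in M$ | $k\notin N,\ l\notin M$ |
|---|---|---|---|---|
| (8) | $RU^{kl}+x-y$ | $x-\underline P_k$ | $\bar P_l-y$ | $0$ |
| (9) | $RD^{kl}-x+y$ | $\bar P_k-x$ | $y-\underline P_l$ | $0$ |

Let $G$ be the bipartite graph on disjoint copies of $N$ and $M$ whose edges are the arcs from $N$ to $M$, loops included. The ramp hypotheses of [4] for an arc $kl$ are

$$\underline P_l\le\underline P_k+RU^{kl}<\bar P_l,\tag{HU}$$

$$\underline P_k\le\underline P_l+RD^{kl}<\bar P_k.\tag{HD}$$

An inequality *misses* a variable $z_t^a$ or $z_{t+1}^a$ if that variable equals 1 at some point but at no tight point.

**Proposition 3 (main result).** *Inequalities* (8) *and* (9) *are valid for $\operatorname{conv}(\mathcal Q)$. Suppose that $G$ is connected and has an edge, and that all its edges satisfy* (HU) *(resp.* (HD)*). Then* (8) *(resp.* (9)*) defines a facet of $\Pi_t$ if and only if it misses no variable.*

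*Proof.* Every entry of Table 1 is nonnegative by (F1), which proves validity.

On an edge $kl$ of $G$, the pair $(\underline P_k,\underline P_k+RU^{kl})$ (resp. $(\underline P_l+RD^{kl},\underline P_l)$) lies in $R^{kl}$ and is tight. For small $\epsilon>0$, adding $(\epsilon,\epsilon)$ gives a second tight pair in $R^{kl}$. Adding $\epsilon$ to the smaller coordinate alone gives a non-tight pair in $R^{kl}$. By (F2), all three pairs give points with the same arcs.

*Necessity.* A missed variable vanishes at all tight points. If the face is a facet, this variable equals $cs$ for some constant $c$. It takes the same value at the tight and non-tight points just found, so $c=0$. It then vanishes at every point, a contradiction.

*Sufficiency.* Let $f$ be affine and zero at all tight points. By (1), we can write

$$f(j,k,l;x,y)=\alpha_{jk}+\beta_{kl}+\lambda_kx+\mu_ly.$$

*Step 1: the output coefficients.* If $k\notin N$, the slack on the loop $kk$ is independent of $x$ and vanishes at some pair $(v,v)\in R^{kk}$. Moving $x$ slightly within its range gives another tight point, by (F2). Thus $\lambda_k=0$. Likewise, moving $y$ on the loop $ll$ gives $\mu_l=0$ for $l\notin M$.

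On each edge $kl$ of $G$, the two tight pairs give $\lambda_k+\mu_l=0$. Since $G$ is connected, there is a constant $c$ with $\lambda_k=c$ on $N$ and $\mu_l=-c$ on $M$. By Table 1, the function $g=f-cs$ (resp. $g=f+cs$) therefore has the form

$$g(j,k,l)=\alpha_{jk}+\beta'_{kl},$$

and it vanishes at all tight points.

*Step 2: the arc coefficients.* Take any point, with configurations $(j,k,l)$. Since no variable is missed, there are tight points with configurations $(j,k,l')$ and $(j',k,l)$ for some $l'$ and $j'$. Replace their first arcs by the loop $kk$. By (F1) and (F2) the results are points, and by Table 1 they are still tight. Hence

$$g(j,k,l)=g(j,k,l')-g(k,k,l')+g(k,k,l)=0.$$

Thus $f$ is a multiple of $s$, and the facet test applies. □

It remains to express the condition in terms of the data. Intersecting the intervals that define $R^{kl}$ gives Table 2.

**Table 2: Conditions on a usable arc $kl$**

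| Name | Condition | Equivalent to: $kl$ can |
|---|---|---|
| $\underline U$ | $\underline P_l-\underline P_k\le RU^{kl}$ | start at $\underline P_k$ |
| $\bar U$ | $\bar P_l-\bar P_k\le RU^{kl}$ | end at $\bar P_l$ |
| $\bar D$ | $\bar P_k-\bar P_l\le RD^{kl}$ | start at $\bar P_k$ |
| $\underline D$ | $\underline P_k-\underline P_l\le RD^{kl}$ | end at $\underline P_l$ |

Note that (HU) implies $\underline U$ and (HD) implies $\underline D$.

**Proposition 4.** *Under the hypotheses of Proposition 3, consider the following conditions for* (8) *(resp.* (9)*).*

*(a) Usable arcs from $N$ to $\mathcal C\setminus M$ satisfy $\underline U$ (resp. $\bar D$), and usable arcs from $\mathcal C\setminus N$ to $M$ satisfy $\bar U$ (resp. $\underline D$).*

*(b) Usable arcs into $N$ satisfy $\underline D$ (resp. $\bar U$), and usable arcs into $M\setminus N$ satisfy $\bar U$ (resp. $\underline D$).*

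*For $t=1$, the inequality defines a facet if and only if (a) holds. For $t\ge2$, (a) is necessary, and (a) and (b) together are sufficient.*

*Proof.* By (F1) and (F2), no $z_{t+1}^a$ is missed exactly when every usable arc has a tight pair. This is automatic in the first and last columns of Table 1. In the two middle columns it is (a), by Table 2.

For the variables $z_t^{jk}$, note that the loop $kk$ has a tight pair starting at

- $\underline P_k$ (resp. $\bar P_k$) if $k\in N$, using (HU) (resp. (HD)) when $k\in M$ as well;
- $\bar P_k$ (resp. $\underline P_k$) if $k\in M\setminus N$;
- any value in its range otherwise.

By (F3), this pair gives a tight point with $z_t^{jk}=1$ if $t=1$, or if $jk$ is usable and (b) holds. For $t\ge 2$, unusable arcs are never selected, by (F1). □

**Remark 1.** A facet-defining inequality remains so when variables that do not occur in it are projected out, because the facet test then involves fewer functions $f$. In particular, $z_t$ does not occur in (8) or (9), and by (F1) and (F2) the projection without $z_t$ is the same for all $t$. For that projection, the hypotheses of Proposition 3 and (a) suffice in every period.

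#### 3.2.2 Single-Arc Ramping Rate Inequalities

For an arc $nm$, inequalities (36\*) and (37\*) read

$$p^m_{t+1}-p^n_t\le RU^{nm}z^{nm}_{t+1}+\bar P_m(w^m_{t+1}-z^{nm}_{t+1})-\underline P_n(w^n_t-z^{nm}_{t+1}),$$

$$p^n_t-p^m_{t+1}\le RD^{nm}z^{nm}_{t+1}+\bar P_n(w^n_t-z^{nm}_{t+1})-\underline P_m(w^m_{t+1}-z^{nm}_{t+1}).$$

**Proposition 5.** *Both inequalities are valid. Suppose that all arcs satisfy* (HU) *and $\bar U$ (resp.* (HD) *and $\bar D$). Then* (36\*) *(resp.* (37\*)*) defines a facet of $\Pi_1$. For $t\ge2$, it defines a facet of $\Pi_t$ exactly when it misses no $z_t^a$. This is the case if all arcs into $n$ satisfy $\underline D$ (resp. $\bar U$).*

*Proof.* By (2), these are (8) and (9) with $N=\{n\}$ and $M=\{m\}$. The graph $G$ is a single edge, and (a) holds by hypothesis. The last assumption supplies the part of (b) that is not already assumed. Apply Propositions 3 and 4. □

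The hypothesis of Proposition 5\* is ours with $\bar U$ (resp. $\bar D$) strict. Thus Proposition 5\* holds as printed for the two-period polytope. It holds in every period when its ramp-up and ramp-down hypotheses are both satisfied.

#### 3.2.3 Multi-Configuration Ramping Rate Inequalities

Let $\mathcal C_{\to m}=\{n:nm\in\mathcal A\}$ and $\mathcal C_{n\to}=\{m:nm\in\mathcal A\}$. Inequalities (38\*)–(41\*) are, in order,

$$p^m_{t+1}-\sum_{n\in\mathcal C_{\to m}}p^n_t\le\sum_{n\in\mathcal C_{\to m}}\big[RU^{nm}z^{nm}_{t+1}-\underline P_n(w^n_t-z^{nm}_{t+1})\big],$$

$$\sum_{n\in\mathcal C_{\to m}}p^n_t-p^m_{t+1}\le\sum_{n\in\mathcal C_{\to m}}\big[RD^{nm}z^{nm}_{t+1}+\bar P_n(w^n_t-z^{nm}_{t+1})\big],$$

$$\sum_{m\in\mathcal C_{n\to}}p^m_{t+1}-p^n_t\le\sum_{m\in\mathcal C_{n\to}}\big[RU^{nm}z^{nm}_{t+1}+\bar P_m(w^m_{t+1}-z^{nm}_{t+1})\big],$$

$$p^n_t-\sum_{m\in\mathcal C_{n\to}}p^m_{t+1}\le\sum_{m\in\mathcal C_{n\to}}\big[RD^{nm}z^{nm}_{t+1}-\underline P_m(w^m_{t+1}-z^{nm}_{t+1})\big].$$

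**Proposition 6.** *All four inequalities are valid. Under the hypothesis in Table 3, which is that of Propositions 6\* and 7\*, each defines a facet of $\Pi_t$ if and only if it misses no variable. For $t=1$, this is equivalent to the condition in the last column. For $t\ge2$, that condition is necessary, and it is sufficient together with (b).*

**Table 3: The multi-configuration inequalities**

| | Form | $N$ | $M$ | Hypothesis | Condition on usable arcs |
|---|---|---|---|---|---|
| (38\*) | (8) | $\mathcal C_{\to m}$ | $\{m\}$ | (HU) on arcs into $m$ | $\underline U$ from $N$ to $\mathcal C\setminus\{m\}$ |
| (39\*) | (9) | $\mathcal C_{\to m}$ | $\{m\}$ | (HD) on arcs into $m$ | $\bar D$ from $N$ to $\mathcal C\setminus\{m\}$ |
| (40\*) | (8) | $\{n\}$ | $\mathcal C_{n\to}$ | (HU) on arcs out of $n$ | $\bar U$ from $\mathcal C\setminus\{n\}$ to $M$ |
| (41\*) | (9) | $\{n\}$ | $\mathcal C_{n\to}$ | (HD) on arcs out of $n$ | $\underline D$ from $\mathcal C\setminus\{n\}$ to $M$ |

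*Proof.* By (2), the inequalities have the stated forms. In each row $G$ is a star, and one half of (a) concerns no arcs. Apply Propositions 3 and 4. □

If the published hypothesis is imposed for all $m$ (resp. all $n$), the last column holds automatically for (38\*) (resp. (41\*)). These two statements then hold as printed for the two-period polytope. If both hypotheses of Proposition 5\* hold, every arc satisfies all of Table 2, and all six families define facets in every period.

**Remark 2.** Configurations with $\underline P_k=\bar P_k$, such as an all-off state, can be admitted. Their output is constant, so $\lambda_k$ and $\mu_k$ can be given any values by adjusting $\beta$. The proof of Proposition 3 is otherwise unchanged, provided $G$ is still connected and has an edge after these configurations are deleted. This is so in Proposition 6, where the hypothesis on the loop at the center of the star forces that configuration to have $\underline P<\bar P$. The hypothesis of Proposition 5 excludes fixed outputs.

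## 4 Counterexamples

Examples 1–3 have configurations 1 and 2, all four arcs, and arbitrary min-up/-down times.

**Example 1: (39\*) and (40\*) can fail in every period.** Take output ranges $[1,3]$ and $[1,5]$, and all ramp limits equal to 1. All arcs are usable and satisfy (HU) and (HD). For (40\*) with $n=2$, the slack on arc $12$ is $5-y\ge1$, since $y\le x+1\le4$. For (39\*) with $m=2$, the slack on arc $21$ is $5-x\ge1$. Each inequality misses a variable, so neither defines a facet.

**Example 2: for (38\*) and (41\*), the hypothesis at one configuration is not enough.** Take ranges $[1,5]$ and $[3,5]$, and all limits equal to 1. The arcs into 1 satisfy (HU), and the arcs out of 1 satisfy (HD). However, the usable arc $12$ violates $\underline U$, and the usable arc $21$ violates $\underline D$. So (38\*) with $m=1$ and (41\*) with $n=1$ do not define facets.

**Example 3: all six families can fail for $t\ge2$.** The points listed in [4, Appendix A] take no account of period $t-1$, and that period can matter. Take ranges $[1,10]$ and $[5,10]$, with $RU=8$ on the arcs out of 1 and all other limits equal to 1. Every arc satisfies (HU) and, strictly, $\bar U$. If $1\in N$, every tight point of (8) with $k=1$ has $x\le2$. Selecting the usable arc $21$ in period $t\ge2$ forces $x\ge4$, so $z_t^{21}$ is missed. Hence (36\*), (38\*), and (40\*), with $n=1$ where applicable, do not define facets.

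For (37\*), (39\*), and (41\*), take ranges $[1,10]$ and $[1,6]$, with $RD=8$ on the arcs out of 1 and all other limits equal to 1. Every arc satisfies (HD) and, strictly, $\bar D$. Tight points with $k=1\in N$ have $x\ge9$, whereas arc $21$ forces $x\le7$.

**Example 4: the hypothesis of Proposition 4\*.** That proposition assumes only $\underline P_l\le\underline P_k+RU^{kl}\le\bar P_l$ on all arcs. Take one configuration with range $[1,3]$, $RU=2$, and $RD=3$. The first inequality of (7) has one tight pair and the second has none, so neither defines a facet.

## 5 Conclusions

The six families of ramping inequalities in [4] are instances of one pair of inequalities, whose validity can be read from a table of slacks. Their facet property follows in two steps: loops and edges of $G$ determine the output coefficients, and replacing an arc by a loop determines the arc coefficients. Under the published ramp hypotheses, the only obstruction is an arc variable that can equal one but never does so at a tight point. The examples show that this obstruction occurs, so the published facet statements need the added condition.
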